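\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}[section]
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{A Short Proof of Asymptotic Normality for Method of Moments Estimators in a Semi-Supervised Two-Component Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
When a treatment helps only some patients, its effect can be described by the fraction who respond and by the amount their responses are shifted. Lubich, Jeske and Yao obtained normal limits for the method of moments estimators of these two quantities, with no parametric assumption on the control distribution. In this paper we give a shorter proof. Both estimation errors are read off from one exact algebraic identity, and the univariate central limit theorem then gives both limits together with their variances. No derivatives, covariance matrices or multivariate limit theorems are needed. The same identity shows that the limits hold if and only if the small term that stabilizes the denominators is $o_p(n^{-1/2})$, as it is for the recommended choice.
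\end{abstract}

\section{Introduction}
The treatment arm of a clinical trial often contains patients on whom the treatment has no effect. Mixture models$^{1,2}$ allow for such patients, and they separate two questions that the average treatment effect runs together: how many patients benefit, and by how much.

Let $F$ be the cumulative distribution function (cdf) of a control response. The cdf of a treated response is modeled as
\begin{equation}
G(u)=(1-\theta)F(u)+\theta F(u-\delta), \label{mod}
\end{equation}
where $F$ is absolutely continuous but otherwise unknown, $\theta\in(0,1]$ and $\delta>0$. The data are two independent iid samples, $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. Put $N=m+n$, and write
\[
D=\bar Y-\bar X, \qquad V=S_Y^2-S_X^2
\]
for the differences of the sample means and of the unbiased sample variances. The estimators of Jeske and Yao$^2$ are
\begin{equation}
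\hat\theta=\left\{1+\frac{V_+}{D_+^2+\epsilon_N}\right\}^{-1}, \qquad
\hat\delta=D_+\left\{1+\frac{V_+}{D_+^2+\epsilon_N}\right\}, \label{est}
\end{equation}
where $u_+=\max(u,0)$, and where $\epsilon_N>0$ may depend on the data and satisfies $\epsilon_N\pto0$. Lubich, Jeske and Yao$^3$ recommend $\epsilon_N=S_X\log(N^2)/N$.

The main result of Lubich et al.$^3$ (Proposition 3.2) is that $\hat\theta$ and $\hat\delta$ are asymptotically normal, with explicit variances. Their argument is the only one for this result that we know of in the literature. It drops $\epsilon_N$ and the positive parts, expands each estimator to first order in four sample moments, and evaluates the variances from published formulas for $Var(S^2)$ and $Cov(\bar X,S^2)$. The standard way to justify those approximations is the multivariate central limit theorem followed by the delta method.$^4$

The aim of this paper is a complete proof that is simpler than either route. Instead of differentiating the estimators, we subtract the population moment equations from the sample ones. One linear combination of the two differences is an exact multiple of $\hat\theta-\theta$, and another is an exact multiple of $\hat\delta-\delta$. The underlying device, isolating an atom or a weight of a mixing distribution by a well-chosen polynomial, goes back to Prony's method; see Lindsay$^5$ and Wu and Yang$^6$ for polynomial methods in mixtures. Clearing denominators before taking limits is likewise classical for ratio estimators.$^7$ Our contribution is to apply these ideas to \eqref{est}. From probability we use only Markov's inequality, the weak law of large numbers, the continuous mapping theorem, Slutsky's theorem, and the central limit theorem for iid real variables of finite variance.

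Section 2 gives the moment equations and the one limit theorem that we need. Section 3 states the main results and compares the proofs, and Section 4 draws the consequence for confidence intervals. Sections 5 and 6 contain a summary and some remaining questions. The proofs are in the appendices.

\section{Preliminaries}
\subsection{Identifiability}
Let $X\sim F$ and $Y\sim G$ have means $\mu_X,\mu_Y$ and finite variances $\sigma_X^2,\sigma_Y^2$, and put
\[
\Delta=\mu_Y-\mu_X, \qquad v=\sigma_Y^2-\sigma_X^2 .
\]
Model \eqref{mod} says that $Y$ has the law of $X+\delta Z$, where $Z$ is Bernoulli$(\theta)$ and independent of $X$. Means and variances of independent variables add, so $\Delta=\theta\delta>0$ and $v=\theta(1-\theta)\delta^2\ge0$. We use these relations in the form
\begin{equation}
\theta\delta=\Delta, \qquad \theta\delta^2=\Delta^2+v. \label{pop}
\end{equation}
They give $\theta=(1+v/\Delta^2)^{-1}$ and $\delta=\Delta(1+v/\Delta^2)$, which is the identifiability result of Jeske and Yao.$^2$

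\subsection{Moments}
If $X$ has a finite fourth moment then so does $Y$, because $\delta Z$ is bounded. Write $\mu_{3c_X},\mu_{4c_X}$ and $\mu_{3c_Y},\mu_{4c_Y}$ for the third and fourth central moments, and define
\begin{equation}
Q(t)=t^2(\sigma_X^2+\sigma_Y^2)+2t(\mu_{3c_X}+\mu_{3c_Y})+(\mu_{4c_X}-\sigma_X^4)+(\mu_{4c_Y}-\sigma_Y^4). \label{Q}
\end{equation}

\begin{prop}\label{prop:clt}
Suppose that $m=n$ and $F$ has a finite fourth moment. If random variables $t_n$ converge in probability to a constant $t$, then
\[
\sqrt n\,\{(V-v)+t_n(D-\Delta)\}\dto N(0,Q(t)).
\]
\end{prop}
The proof, in Appendix A, is the usual argument for a sample variance (see, for example, Section 6 of Coeurjolly et al.$^8$) with a linear term carried along.

\section{Consistency and Asymptotic Normality}
The next two statements are Propositions 3.1 and 3.2 of Lubich et al.,$^3$ with the requirement on $\epsilon_N$ made explicit.

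\begin{prop}\label{prop:cons}
If $\theta\in(0,1]$, $\delta>0$ and $F$ has a finite second moment, then $\hat\theta\pto\theta$ and $\hat\delta\pto\delta$ as $m,n\to\infty$.
\end{prop}

\begin{prop}\label{prop:norm}
Suppose that $\theta\in(0,1)$, $\delta>0$ and $F$ has a finite fourth moment. Let $m=n$ and $\sqrt n\,\epsilon_N\pto0$. Then
\begin{equation}
\sqrt n(\hat\theta-\theta)\dto N(0,\sigma_\theta^2), \qquad
\sqrt n(\hat\delta-\delta)\dto N(0,\sigma_\delta^2), \label{lim}
\end{equation}
where
\begin{equation}
\sigma_\theta^2=\frac{Q(2\Delta-2\delta)}{\delta^4}, \qquad
\sigma_\delta^2=\frac{Q(2\Delta-\delta)}{\Delta^2}. \label{var}
\end{equation}
\end{prop}
Appendix B proves both propositions. Since $\delta=\Delta(1+v/\Delta^2)$, the arguments of $Q$ in \eqref{var} are $-2v/\Delta$ and $\Delta(1-v/\Delta^2)$. Substituting them in \eqref{Q} gives equations (8) and (9) of Lubich et al.:
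\begin{align*}
\sigma_\theta^2&=\left(1+\frac{v}{\Delta^2}\right)^{-4}
\bigg\{\frac{4v^2}{\Delta^6}(\sigma_X^2+\sigma_Y^2)-\frac{4v}{\Delta^5}(\mu_{3c_X}+\mu_{3c_Y})
+\frac{(\mu_{4c_X}-\sigma_X^4)+(\mu_{4c_Y}-\sigma_Y^4)}{\Delta^4}\bigg\},\\
\sigma_\delta^2&=\left(1-\frac{v}{\Delta^2}\right)^{2}(\sigma_X^2+\sigma_Y^2)
+2\left(1-\frac{v}{\Delta^2}\right)\frac{\mu_{3c_X}+\mu_{3c_Y}}{\Delta}
+\frac{(\mu_{4c_X}-\sigma_X^4)+(\mu_{4c_Y}-\sigma_Y^4)}{\Delta^2}.
\end{align*}

The recommended $\epsilon_N$ is $O_p(n^{-1}\log n)$, so Proposition \ref{prop:norm} applies to it. For a general $\epsilon_N$, Lubich et al.\ ask only that $\epsilon_N=o_p(1)$. That is enough for consistency but not for \eqref{lim}.

\begin{prop}\label{prop:sharp}
Keep the other assumptions of Proposition \ref{prop:norm}, but suppose only that $\epsilon_N\pto0$. If either limit in \eqref{lim} holds, then $\sqrt n\,\epsilon_N\pto0$.
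\end{prop}
Thus Proposition \ref{prop:norm} covers every admissible $\epsilon_N$ for which its conclusion is true. For $\epsilon_N=N^{-1/4}$, for instance, both limits fail. Proposition \ref{prop:sharp} is proved in Appendix C and is not used in the other proofs.

The idea behind Proposition \ref{prop:norm} is as follows. The individual treatment effect $\delta Z$ takes the values $0$ and $\delta$, and its fitted counterpart takes the values $0$ and $\hat\delta$. We compare the means of the polynomial $u(u-c)$ under these two laws. For $c=\delta+\hat\delta$ the polynomial has the same value at $\delta$ and $\hat\delta$, so only the error in $\theta$ is visible. For $c=\delta$ it vanishes at both true values, so the difference is a multiple of the error in $\delta$.

A delta method proof, even when reduced to the two statistics $(D,V)$, must first establish their joint normal limit, which already contains the calculation of Appendix A. It must then differentiate two rational functions, evaluate two quadratic forms in the covariance matrix, and account for $\epsilon_N$. Here the joint limit is never formed, and the remaining steps are replaced by the single subtraction \eqref{key}. The finite-sample formulas for $Var(S^2)$ and $Cov(\bar X,S^2)$ used in the original proof are not needed either.

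\section{Confidence Intervals}
Appendix A shows that $Q(t)=Var\,q(X-\mu_X)+Var\,q(Y-\mu_Y)$, where $q(u)=u^2+tu$. Since $X$ has no atoms and $q$ takes each value at most twice, $Q(t)>0$. Hence neither limit in \eqref{lim} is degenerate.

This form also gives convenient standard errors. Let $\hat Q(t)$ be the sum of the sample variances of the $q(X_i-\bar X)$ and of the $q(Y_i-\bar Y)$. It is a quadratic in $t$ whose coefficients converge in probability to those of $Q$, by the law of large numbers for the first four moments. On the event $D>0$, whose probability tends to one, put
\[
\hat\sigma_\theta^2=\hat Q(2D-2\hat\delta)/\hat\delta^4, \qquad
\hat\sigma_\delta^2=\hat Q(2D-\hat\delta)/D^2 .
\]
These estimates are nonnegative, and they are consistent by Proposition \ref{prop:cons}. Let $z_{\alpha/2}$ be the upper $\alpha/2$ point of $N(0,1)$. Under the assumptions of Proposition \ref{prop:norm}, Slutsky's theorem shows that the intervals $\hat\theta\pm z_{\alpha/2}\hat\sigma_\theta/\sqrt n$ and $\hat\delta\pm z_{\alpha/2}\hat\sigma_\delta/\sqrt n$ each have coverage tending to $1-\alpha$. Lubich et al.$^3$ report simulations for intervals of this type, with slightly different plug-in standard errors.

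\section{Summary}
After multiplication by a suitable factor, the error of each estimator is a linear combination of the errors in $D$ and $V$, apart from an explicit term due to $\epsilon_N$. One univariate limit therefore gives the asymptotic normality of both estimators, and their variances come from two values of one quadratic. The explicit term determines exactly which choices of $\epsilon_N$ are allowed.

\section{Future Work}
The limits above are for fixed $\theta\in(0,1)$ and $\delta>0$. Because \eqref{key} is exact whenever $D$ and $V$ are positive, it may be a useful starting point for finite-sample error bounds. Such bounds would be of most interest when $\theta$ is near one or $\delta$ is small, where the positive parts in \eqref{est} can no longer be ignored.

\section*{Appendix A: Proof of Proposition 2.1}
Let $q(u)=u^2+tu$. For a variable $U$ with mean zero and finite fourth moment,
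\[
E[q(U)]=E[U^2], \qquad Var\,q(U)=t^2E[U^2]+2tE[U^3]+E[U^4]-(E[U^2])^2 .
\]
The samples are independent, so the variables $W_i=q(Y_i-\mu_Y)-q(X_i-\mu_X)-v$ are iid with mean $0$ and variance $Q(t)$. By the central limit theorem, $\sqrt n\,\bar W\dto N(0,Q(t))$.

The identity $n^{-1}\sum_i(X_i-\mu_X)^2=(1-1/n)S_X^2+(\bar X-\mu_X)^2$ and its analogue for $Y$ give
\[
(V-v)+t_n(D-\Delta)=\bar W+(t_n-t)(D-\Delta)+\frac Vn+(\bar X-\mu_X)^2-(\bar Y-\mu_Y)^2 .
\]
By Markov's inequality, $V=O_p(1)$, and $\bar X-\mu_X$, $\bar Y-\mu_Y$ and $D-\Delta$ are $O_p(n^{-1/2})$. So every term after $\bar W$ is $o_p(n^{-1/2})$, and Slutsky's theorem gives the result. \hfill$\square$

\section*{Appendix B: Proof of Proposition 3.1 and Proposition 3.2}
\noindent\textit{Proof of Proposition 3.1.}
By the law of large numbers, $(D,V,\epsilon_N)\pto(\Delta,v,0)$. The right sides of \eqref{est} are continuous at this point because $\Delta>0$. Their values there are $\theta$ and $\delta$, by \eqref{pop} and $v\ge0$. \hfill$\square$

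\bigskip
\noindent\textit{Proof of Proposition 3.2.}
Now $v>0$, so the event $\{D>0,\ V>0\}$ has probability tending to one and its complement does not affect limits in distribution. On this event, \eqref{est} gives
\begin{equation}
\hat\theta\hat\delta=D, \qquad \hat\theta\hat\delta^2=D^2+V-\eta, \qquad\text{where}\quad \eta=\frac{\epsilon_NV_+}{D^2+\epsilon_N}. \label{samp}
\end{equation}
Subtracting \eqref{pop} from \eqref{samp}, we obtain for every $c$
\begin{equation}
\hat\theta\hat\delta(\hat\delta-c)-\theta\delta(\delta-c)+\eta=(V-v)+(D+\Delta-c)(D-\Delta). \label{key}
\end{equation}
Take first $c=\delta+\hat\delta$ and then $c=\delta$. By consistency, the coefficient $D+\Delta-c$ tends in probability to $2\Delta-2\delta$ and to $2\Delta-\delta$, respectively. Proposition \ref{prop:clt} therefore gives
\begin{align}
\sqrt n\,\{-\delta\hat\delta\,(\hat\theta-\theta)+\eta\}&\dto N\big(0,Q(2\Delta-2\delta)\big), \label{limt}\\
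\sqrt n\,\{D\,(\hat\delta-\delta)+\eta\}&\dto N\big(0,Q(2\Delta-\delta)\big). \label{limd}
\end{align}
Since $\eta/\epsilon_N\pto v/\Delta^2$ and $\sqrt n\,\epsilon_N\pto0$, we have $\sqrt n\,\eta\pto0$. Also $\delta\hat\delta\pto\delta^2$ and $D\pto\Delta$. Slutsky's theorem now yields \eqref{lim} with the variances \eqref{var}. \hfill$\square$

\section*{Appendix C: Proof of Proposition 3.3}
The derivation of \eqref{limt} and \eqref{limd} used only $\epsilon_N\pto0$. If the first limit in \eqref{lim} holds, put $T_n=-\sqrt n\,\delta\hat\delta(\hat\theta-\theta)$. Otherwise the second holds, and we put $T_n=\sqrt n\,D(\hat\delta-\delta)$. In either case $T_n$ and $T_n+\sqrt n\,\eta$ have the same limit law, so
\[
E\left[\arctan(T_n+\sqrt n\,\eta)-\arctan T_n\right]\to0 .
\]
The variable in brackets is nonnegative because $\eta\ge0$. For any $K,h>0$ it is at least $h/\{1+(K+h)^2\}$ on the event $\{|T_n|\le K,\ \sqrt n\,\eta>h\}$, so the probability of that event tends to zero. Hence
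\[
\limsup_n P(\sqrt n\,\eta>h)\le\limsup_n P(|T_n|>K).
\]
The right side tends to zero as $K\to\infty$, since $T_n$ converges in distribution. Thus $\sqrt n\,\eta\pto0$. Finally $\eta/\epsilon_N\pto v/\Delta^2>0$, so $\sqrt n\,\epsilon_N\pto0$. \hfill$\square$

\section*{References}
\noindent
1. Rosenblatt, J. D., and Benjamini, Y. On mixture alternatives and Wilcoxon's signed-rank test. \textit{The American Statistician 72}, 4 (2018), 344--347.\\
2. Jeske, D. R., and Yao, W. Sample size calculations for mixture alternatives in a control group vs.\ treatment group design. \textit{Statistics 54}, 1 (2020), 97--113.\\
3. Lubich, B., Jeske, D., and Yao, W. Method of moments confidence intervals for a semi-supervised two-component mixture model. arXiv:2107.06503 (2021). All numbering and comparisons refer to this version.\\
4. van der Vaart, A. W. \textit{Asymptotic Statistics}. Cambridge University Press (1998), Chapters 2--4.\\
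5. Lindsay, B. G. Moment matrices: applications in mixtures. \textit{The Annals of Statistics 17}, 2 (1989), 722--740.\\
6. Wu, Y., and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{The Annals of Statistics 48}, 4 (2020), 1981--2007. arXiv:1807.07237.\\
7. Fieller, E. C. Some problems in interval estimation. \textit{Journal of the Royal Statistical Society, Series B 16}, 2 (1954), 175--185.\\
8. Coeurjolly, J.-F., Drouilhet, R., Lafaye de Micheaux, P., and Robineau, J.-F. asympTest: an R package for performing parametric statistical tests and confidence intervals based on the central limit theorem. arXiv:0902.0506 (2009).

\end{document}
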